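\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}
\usepackage[margin = 1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vel}{\mathbf{v}}
\newcommand{\los}{\mathbf{r}}
\newcommand{\rcap}{r_{\rm cap}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$}

\title{A Short Proof of the Value Bound for Pursuit-Evasion\\ with Intermittent Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\textit{We study a planar pursuit-evasion game with simple motion and fixed duration, in which a faster pursuer may sense the evader only a limited number of times. Maity gave a three-case upper bound on the value of this game. We derive all three cases from one triangle inequality by fixing the sensing times in advance. The argument covers every evader trajectory and does not use convexity of the pay-off. Separately, for a pursuer restricted to its last sensed line of sight, as in the original model, we give sufficient conditions for equality. An example shows that the region of equality announced alongside the original theorem is too large.}
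\end{abstract}

\textit{\textbf{keywords -}} Pursuit-evasion, intermittent sensing, sensing budget.

\section{Introduction}

In classical pursuit-evasion games \cite{isaacs}, each player sees the other at all times. When measurements are scarce, the pursuer has to decide when to look as well as how to move.

This question has a long history. Ja\v{c}iauskas \cite{jaciauskas} observed that a faster pursuer can succeed with discrete observations, by repeatedly running to the point where it last saw the evader. Games with interrupted observations were studied by Melikyan and Chernous'ko \cite{melikyan, chernousko}. Rubinovich \cite{rubinovich} considered mixed evasion strategies for a terminal miss distance when the pursuer chooses finitely many observation times. More recently, Aleem, Nowzari and Pappas \cite{aleem} designed a self-triggered sensing rule that ensures capture.

The work closest to ours is that of Maity \cite{maity}, which combines a sensing budget, a deadline and a capture radius. Its main result \cite[Theorem~1]{maity} is an upper bound on the value of the game. The follow-up \cite{maity2} solves the evader's problem on a single interval between measurements. We know of no proof of the bound, as stated, other than the one sketched in \cite{maity}.

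This note contributes: (i) a complete proof of that theorem, for all parameter values, from a single inequality; (ii) sufficient conditions for the bound to be exact in the model of \cite{maity}; and (iii) a counterexample to a broader claim of exactness made in the text of \cite{maity}. The proof in (i) does not depend on (ii) or (iii), and it uses no earlier result.

Sec.~\ref{sec:prelim} recalls the dynamics and the existing argument, and Sec.~\ref{sec:formulation} defines the game. The theorem and its entire proof are in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:tight} treats exactness, and Sec.~\ref{sec:conclusions} concludes.

\section{Existing Results and Preliminaries} \label{sec:prelim}

The pursuer and the evader move in $\R^2$ according to
\begin{align*}
\dot\x_p = \vel_p, \quad \|\vel_p\| \le 1, \qquad\qquad \dot\x_e = \vel_e, \quad \|\vel_e\| \le \nu,
\end{align*}
where $0<\nu<1$. We write $d(t) \triangleq \|\x_e(t)-\x_p(t)\|$ for their distance, $\los(t) \triangleq (\x_e(t)-\x_p(t))/d(t)$ for the line of sight, and $[x]^+ \triangleq \max\{x,0\}$. Given a radius $\rcap>0$, the evader is captured at the first time that $d(t)\le\rcap$.

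In \cite{maity}, as in \cite{jaciauskas}, the pursuer reaches the last sensed location before it senses again. Its sensing times therefore depend on how the evader moves. The analysis in \cite{maity} first treats the game with no requests left, in four cases. It then describes strategies for three regimes of the general game, and reduces the third regime to the second by inserting a waiting period.

We keep the motion rule but let the pursuer \textit{sense at predetermined times, whether or not it has arrived}. The elapsed time is then known in advance, and only the distance has to be tracked. The intervals between our sensing times shrink by the factor $\nu$. This spacing is not new. The strategy of \cite{maity} produces it against an evader that runs straight at full speed on each interval. We also recall geometrically spaced observations in the simple-motion examples of Chernous'ko and Melikyan \cite{chernousko}, although we have not been able to recheck that source.

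\section{Problem Formulation} \label{sec:formulation}

We use the model of \cite{maity}, with the clock restarted at the current sensing instant $t_0=0$. At that instant both locations are known, the distance is $\rho$, the remaining duration is $\tau$, and $\ell$ requests remain. A request at time $t_k$ reveals $\x_e(t_k)$ to the pursuer, which receives no other measurements of the evader. The evader observes both trajectories and the requests as they occur. The pay-off is
\begin{align*}
J = \begin{cases}
0, & \text{if the evader is captured during } [0,\tau],\\
\phi(d(\tau)), & \text{otherwise}.
\end{cases}
\end{align*}
The following two assumptions of \cite{maity} are in force throughout.

\begin{assumption} \label{as:phi}
The function $\phi:\R\to[0,\infty)$ is non-decreasing and convex, and $\phi(x)=0$ if and only if $x\le\rcap$.
\end{assumption}

\begin{assumption} \label{as:motion}
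From a sensing instant $t_k$ until the next one, or until the game ends, the pursuer's velocity is $\gamma(t)\los(t_k)$ for a speed $\gamma(t)\in[0,1]$ of its choice.
\end{assumption}

The strategies $\mu_p$ and $\mu_e$ of the two players may be randomized, and the value is
\begin{align*}
V(\rho,\tau,\ell) \triangleq \inf_{\mu_p}\sup_{\mu_e}\E[J].
\end{align*}

\section{Analysis of the Game} \label{sec:analysis}

We abbreviate
\[
S \triangleq 1+\nu+\dots+\nu^{\ell} = \frac{1-\nu^{\ell+1}}{1-\nu}.
\]
In this notation, \cite[Theorem~1]{maity} reads as follows.

\begin{theorem} \label{thm:main}
For all $\rho,\tau\ge0$ and every integer $\ell\ge0$,
\begin{align} \label{eq:main}
V(\rho,\tau,\ell) \le \begin{cases}
0, & \text{if } \tau\ge S\rho \text{ and } \nu^{\ell+1}\rho\le\rcap,\\
\phi(\rho-(1-\nu)\tau), & \text{if } \tau\le S\rho,\\
\phi(\nu^{\ell+1}\tau/S), & \text{otherwise}.
\end{cases}
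\end{align}
\hfill $\triangle$
\end{theorem}

\begin{proof}
The claim is immediate if $\rho=0$ or $\tau=0$. Otherwise, fix $h\in(0,\tau/S]$ and set $t_{k+1}=t_k+\nu^kh$ for $k=0,\dots,\ell$, so that $t_{\ell+1}=Sh\le\tau$. The pursuer senses at $t_1,\dots,t_\ell$. It always runs at unit speed toward the last sensed location, and stops if it gets there.

Consider any evader trajectory that avoids capture, since all others give $J=0$. At time $t_{k+1}$, the pursuer is at distance $[d(t_k)-\nu^kh]^+$ from the point $\x_e(t_k)$, and the evader is within $\nu^{k+1}h$ of that point. By the triangle inequality,
\begin{align} \label{eq:step}
d(t_{k+1})-\nu^{k+1}h \le [d(t_k)-\nu^kh]^+ .
\end{align}
Thus $[d(t_k)-\nu^kh]^+$ is non-increasing in $k$, and
\begin{align} \label{eq:key}
d(Sh) \le [\rho-h]^+ + \nu^{\ell+1}h.
\end{align}

In the first case of \eqref{eq:main}, take $h=\rho$. Then \eqref{eq:key} gives $d(S\rho)\le\nu^{\ell+1}\rho\le\rcap$, so no trajectory avoids capture. In the other two cases, take $h=\tau/S$, so that \eqref{eq:key} bounds $d(\tau)$. Its right side is $\rho-(1-\nu^{\ell+1})h=\rho-(1-\nu)\tau$ if $\tau\le S\rho$, and is $\nu^{\ell+1}\tau/S$ if $\tau>S\rho$. Since $\phi$ is non-decreasing, \eqref{eq:main} follows.
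\end{proof}

\begin{remark}
The strategy is deterministic and obeys Assumption~\ref{as:motion} with $\gamma(t)\in\{0,1\}$. It bounds $J$ on every evader trajectory, not only in expectation. The proof uses neither the convexity of $\phi$ nor planar geometry, so it applies unchanged in $\R^N$ with any norm. \hfill $\triangle$
\end{remark}

\begin{remark}
The waiting period of \cite{maity} needs no separate treatment. In the third case, the first interval has length $\tau/S>\rho$, so the pursuer arrives early and stands still for the time $\tau/S-\rho$. \hfill $\triangle$
\end{remark}

\section{Tightness of the Bound} \label{sec:tight}

Theorem~1 of \cite{maity} asserts only the inequality \eqref{eq:main}. The text preceding it adds that equality holds outside the region
\begin{align} \label{eq:region}
\big\{\tau\ge S\rho,\ \ \rcap\le\nu\rho\le\sqrt{1+\nu^2}\,\rcap\big\}.
\end{align}
We first give conditions that do guarantee equality. For $\ell=0$, they cover the complement of \eqref{eq:region}.

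\begin{proposition} \label{prop:tight}
Let $\kappa\triangleq\nu/\sqrt{1+\nu^2}$. Under Assumptions~\ref{as:phi} and~\ref{as:motion}, equality holds in the first two cases of \eqref{eq:main}. It also holds in the third case whenever $\kappa^{\ell+1}\rho>\rcap$. \hfill $\triangle$
\end{proposition}

\begin{proof}
See Appendix~\ref{AP:tight}.
\end{proof}

\medskip
Already for $\ell=1$, excluding \eqref{eq:region} is not enough.

\begin{proposition} \label{prop:example}
Let $\nu=1/2$, $\rcap=149$, $\rho=600$, $\tau=912$ and $\ell=1$. These parameters lie outside \eqref{eq:region}, and \eqref{eq:main} is strict for every $\phi$ satisfying Assumption~\ref{as:phi}. \hfill $\triangle$
\end{proposition}

\begin{proof}
See Appendix~\ref{AP:example}.
\end{proof}

\section{Conclusions} \label{sec:conclusions}

With sensing intervals fixed in geometric progression of ratio $\nu$, the distance by which the pursuer falls short of the last sensed location never grows from one interval to the next. This fact, inequality \eqref{eq:step}, yields the whole of the bound in \cite{maity}. Under Assumptions~\ref{as:phi} and~\ref{as:motion}, the bound is exact outside the set $\{\tau>S\rho,\ \kappa^{\ell+1}\rho\le\rcap<\nu^{\ell+1}\rho\}$. Inside that set it can be strict, and we have not determined the value there.

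\appendix

\section{Proof of Proposition~\ref{prop:tight}} \label{AP:tight}

The evader combines the two motions used in \cite{maity}: along the line of sight and perpendicular to it. The estimates below hold for every realization of the pursuer's choices, and hence also against randomized strategies.

Put $g(t)\triangleq d(t)+(1-\nu)t$. Suppose that the evader is still free at time $s\le\tau$ and then \textit{flees} with the constant velocity $\nu\los(s)$. Projecting onto $\los(s)$ gives
\[
d(t)\ge d(s)-(1-\nu)(t-s)\ge g(s)-(1-\nu)\tau \qquad \text{for } t\in[s,\tau].
\]
Consequently,
\begin{align} \label{eq:flee}
J\ge\phi\big(g(s)-(1-\nu)\tau\big).
\end{align}
Indeed, either the argument of $\phi$ exceeds $\rcap$ and there is no capture, or the right side is zero.

\medskip
\textbf{Cases 1 and 2.} The first case follows from $J\ge0$, and the second from \eqref{eq:flee} with $s=0$.

\medskip
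\textbf{Case 3.} Let $h=\tau/S$, so that $g(0)=\rho<h$. After each sensing instant $t_k$, including $t_0$, the evader runs at speed $\nu$ perpendicular to $\los(t_k)$. It switches permanently to fleeing at the first time $s$ with $g(s)=h$.

Let $t$ be a time no later than the switch, lying in the sensing interval that starts at $t_k$. By Assumption~\ref{as:motion}, the pursuer has advanced some distance $a\in[0,t-t_k]$ along $\los(t_k)$, so
\[
d(t)^2=(d(t_k)-a)^2+\nu^2(t-t_k)^2.
\]
Since $\min_{a\in\R}\{(x-a)^2+\nu^2a^2\}=\kappa^2x^2$, we obtain
\begin{align} \label{eq:perp}
d(t)\ge\kappa\, d(t_k) \qquad\text{and}\qquad d(t)\ge\nu(t-t_k).
\end{align}
There are at most $\ell+1$ intervals. The first inequality therefore gives $d(t)\ge\kappa^{\ell+1}\rho>\rcap$, and there is no capture up to the switch.

Suppose that no switch occurs in $[0,\tau]$. Let $t_1,\dots,t_m$ be the requests, where $m\le\ell$, and put $t_{m+1}=\tau$. The second inequality in \eqref{eq:perp} gives
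\[
h>g(t_{k+1})\ge t_{k+1}-\nu t_k \qquad \text{for } k=0,\dots,m.
\]
Iterating from $t_0=0$ yields $\tau<(1+\nu+\dots+\nu^m)h\le Sh=\tau$, a contradiction. So the switch occurs, and \eqref{eq:flee} gives $J\ge\phi(h-(1-\nu)\tau)=\phi(\nu^{\ell+1}\tau/S)$. \hfill $\blacksquare$

\section{Proof of Proposition~\ref{prop:example}} \label{AP:example}

Here $S\rho=900<\tau$ and $\nu^2\rho=150>\rcap$, so the bound in \eqref{eq:main} is $\phi(912/6)=\phi(152)$. Moreover, $\nu\rho=300>\sqrt{5/4}\cdot149$, so the parameters lie outside \eqref{eq:region}.

The pursuer does better by running past the last sensed location, which forces the evader around the capture disk. This effect is analyzed for a single interval in \cite{maity2}. Here a direct estimate suffices.

The pursuer runs to $\x_e(0)$ and senses at time $600$, when $d(600)\le300$. If $d(600)\le298$, it runs to $\x_e(600)$. It arrives by time $898$, with the evader within distance $149$, so $J=0$.

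Otherwise, it waits for the time $300-d(600)$ and then moves at unit speed along $\los\triangleq\los(600)$ until the end. Take $\x_e(600)$ as the origin. Then $\x_p(888)=-12\los$ and $\x_p(912)=12\los$, while $\y\triangleq\x_e(888)$ satisfies $\|\y\|\le144$. If the evader avoids capture, then $\|\y+12\los\|>149$, and the parallelogram law gives
\[
\|\y-12\los\|^2<2\cdot144^2+2\cdot12^2-149^2=19559<139.9^2.
\]
The evader covers a distance of at most $12$ after time $888$, so $d(912)<151.9$. Since $\phi$ is convex, with $\phi(149)=0$ and $\phi(152)>0$,
\[
V(600,912,1)\le\phi(151.9)\le\tfrac{29}{30}\,\phi(152)<\phi(152).
\]
\hfill $\blacksquare$

\end{document}
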